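\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{propo}{Proposition}[section]
\newtheorem{lemma}[propo]{Lemma}
\newtheorem{thm}[propo]{Theorem}
\newtheorem{coro}[propo]{Corollary}
\newtheorem{assumption}[propo]{Assumption}
\def\E{\mathbb{E}}
\def\prob{\mathbb{P}}
\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\KL{\mathrm{KL}}
\def\TV{\mathrm{TV}}
\def\rev{\mathrm{rev}}
\def\len{\mathrm{len}}
\def\one{\mathbf{1}}
\def\<{\langle}
\def\>{\rangle}

\title{Multi-Product Dynamic Pricing with Unknown Sparsity:\\ The Price of Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller prices differentiated products for $T$ customers who follow the multinomial logit choice model. The base utility and the price sensitivity of a product are linear in $d$ features, of which only $s$ matter. When $s\le T$ is known, the optimal regret is $\widetilde\Theta(\sqrt{sT})$. We prove that no policy attains this rate for all $s$, and we determine, up to logarithmic factors, every guarantee that is attainable. A policy whose worst-case regret is $n$ at $s=1$ has worst-case regret
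\[
\widetilde\Omega\Big(n+\sqrt{sT}+\frac Tn\min\{s,\sqrt d,\sqrt n\}\Big)
\]
at sparsity $s$. For each $n\in[\sqrt T,T]$ we give one policy that matches this bound for all $s$ simultaneously. Consequently, not knowing the sparsity multiplies the optimal regret by $\widetilde\Theta(\min\{d^{1/8},T^{1/14}\})$. If the features are instead listed in order of relevance, not knowing how many of them matter costs only logarithmic factors.
\end{abstract}

\section{Introduction}
An online marketplace may record thousands of attributes of each listing. A few of them, such as location or size, might account for all the variation in how demand reacts to price, or hundreds might each contribute a little. The platform seldom knows in advance which is the case.

The answer determines how much it should experiment. Price experiments lose revenue, and every feature that affects price sensitivity calls for more of them. A seller could begin with few experiments and add more when her model is seen to fit poorly. However, the evidence of a poor fit must itself come from experiments.

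We study this question in the multi-product model of Javanmard, Nazerzadeh and Shao \cite{JNS}. They state a regret bound of $\widetilde O(\sqrt T+d)$ for their policy M3P, and prove an $\Omega(\sqrt T)$ lower bound using instances in which one feature matters. We ask how far $\sqrt T$ regret on such simple instances can be combined with good performance on the others.

Suppose that $s$ features affect the price sensitivity and $k\ge s$ affect the base utility. Define
\begin{equation}\label{eq:Psi}
\Psi_n(s,k)=\min\Big\{T,\;\; n+k+\sqrt{sT}+\frac Tn\min\{s,\sqrt d,\sqrt n\}\Big\}.
\end{equation}
We show that, up to logarithmic factors, a regret guarantee can be met for all $(s,k)$ at once if and only if it is at least $\Psi_n$ for some $n\in[\sqrt T,T]$. For example, take $k=s\le T$. The best guarantee compatible with regret $\sqrt T$ at $s=1$ is
\begin{equation}\label{eq:example}
\sqrt{sT}+\min\big\{s\sqrt T,\ \sqrt{dT},\ T^{3/4}\big\}.
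\end{equation}
One policy can therefore be optimal both for $s=1$ and for $s=d$. Any such policy is polynomially suboptimal in between.

\subsection{Related Work}
The $\sqrt T$ barrier in parametric pricing is due to uninformative prices, as shown by Broder and Rusmevichientong \cite{BR}. When price sensitivity is known, sparse models admit logarithmic regret \cite{JN}. When it depends on the features, the minimax regret for one product and dense parameters is $\widetilde\Theta(\sqrt{dT})$ \cite{XW,ZJY}. For several products, the upper bounds of \cite{PG,ECR} were recently improved to $\widetilde O(\sqrt{dT})$ in \cite{Zhang}. A dimension-free rate holds for linear demand at long horizons, under further conditions on the instance \cite{Chai}.

The bound stated in \cite[Theorem 5.1]{JNS} is below $\sqrt{dT}$ and cannot hold uniformly. Its proof charges the $d$ exploration periods of an episode at the exploitation rate. Proposition~\ref{pro:known} confirms the obstruction for every number of products and isotropic features. Our policy does achieve $\widetilde O(\sqrt T+d)$ when boundedly many features affect the price sensitivity.

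The closest work on sparsity is by Ban and Keskin \cite{BK}, who obtain regret $\widetilde O(s\sqrt T)$ for one product without knowing the relevant features. Their $\Omega(s\sqrt T)$ lower bound concerns linear demand under a different normalization. It does not carry over to our bounded utilities, for which $\widetilde O(\sqrt{sT})$ is attainable with known $s$. Formula \eqref{eq:example} shows that $s\sqrt T$ is nonetheless unavoidable for $s\le\min\{\sqrt d,T^{1/4}\}$ if the policy is optimal at $s=1$, and that it can be improved for larger $s$.

Obstacles to adaptation are known for bandits with unknown sparsity or dimension \cite{LS,ZN,MZ}, and for pricing with unknown smoothness \cite{YJ}. We are not aware of one for sparsity in pricing. The bandit results do not predict the answer here: selection among nested linear models has a polynomial cost in bandits \cite{ZN}, but not in our problem (Corollary~\ref{cor:order}).

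The inner minimum in \eqref{eq:Psi}, divided by $n$, is up to logarithms the squared detection radius in sparse regression with $n$ independent samples \cite{ITV}. That radius also limits adaptive confidence sets \cite{NG}. Lower bounds for adaptive sensing \cite{ACD,Castro} concern a learner who designs the measurements, while our seller selects from a random stream.

\subsection{Contributions and Challenges}
Our contributions are a lower bound for all policies (Theorem~\ref{thm:lower}), a matching policy (Theorem~\ref{thm:upper}), and the resulting price of adaptation (Corollary~\ref{cor:price}).

The difficulty in the lower bound is that the seller decides where to experiment after seeing the features and all earlier sales. The usual second-moment calculation for sparse detection needs a design that is independent of the responses. We instead bound the posterior mean of the hidden parameter along the entire trajectory.

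The difficulty in the upper bound is to certify a fitted model with fewer experiments than fitting the true model would take. We use two audits. One estimates a quadratic functional, following \cite{KV} and its use for bandit model selection in \cite{FKL}. Its accuracy deteriorates with $d$. The other uses the curvature of logit demand across three prices to measure the squared error of the fitted sensitivities, with accuracy independent of $d$. It is related in spirit to tests for neglected heterogeneity \cite{Chesher}. Neither audit needs an eigenvalue condition on the features.

\section{Model}
We follow \cite{JNS}, with consideration sets of a fixed size $N\ge1$. In period $t=1,\dots,T$, where $T\ge2$:
\begin{enumerate}
\item The seller sees a matrix $X_t$ whose rows $x_{1t},\dots,x_{Nt}$ are fresh independent draws from an unknown distribution $\cD$ on $[-1,1]^d$.
\item She posts prices $p_t\in[0,\infty)^N$, possibly at random.
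\item She observes the customer's choice $i_t\in\{0,\dots,N\}$, where $0$ means no purchase.
\end{enumerate}
A product with features $x$ has base utility $\alpha(x)=\<x,\theta_0\>$ and price sensitivity $\beta(x)=\<x,\gamma_0\>$. Dropping the time index, the choice probabilities are
\[
q_i=\frac{e^{u_i}}{1+\sum_{j=1}^Ne^{u_j}},\qquad u_0=0,\qquad u_i=\alpha(x_i)-\beta(x_i)p_i\quad(i\ge1).
\]

\begin{assumption}\label{ass}
We have $\|(\theta_0,\gamma_0)\|\le W$. On the support of $\cD$, $|\alpha(x)|\le W$ and $L_0\le\beta(x)\le W$.
\end{assumption}

Here $\|\cdot\|$ is the Euclidean norm. The bounds on $\alpha$ and $\beta$ are also used in the proofs of \cite{JNS}. We fix $N$, $W\ge4$ and $0<L_0\le1$. The letters $c,C$ denote positive constants that depend only on these three numbers and may change between occurrences. We write $\Lambda=\lceil\log(3dT)\rceil$, and tildes hide powers of $\Lambda$.

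\section{Benchmark policy}
Let $\rev(p)=\sum_{i\ge1}p_iq_i$. For $\alpha\in[-W,W]^N$ and $\beta\in[L_0,W]^N$, define $B$ and the pricing function $g$ by
\[
B=\sum_{i=1}^N\frac{e^{\alpha_i-1-\beta_iB}}{\beta_i},\qquad g_i(\alpha,\beta)=\frac1{\beta_i}+B.
\]
By \cite[Proposition 3.1]{JNS}, $g$ is the optimal price vector and $B$ is its revenue. We need a two-sided estimate of the loss at all other prices. Put
\[
\Delta(p,p')=\sum_{i=1}^N\min\{1,(p_i-p_i')^2\},
\]
and note that $\Delta(p,p'')\le2\Delta(p,p')+2\Delta(p',p'')$.

\begin{propo}\label{pro:bench}
The function $g$ is $C$-Lipschitz, its coordinates lie in $[0,P]$ for a constant $P$, and $\partial B/\partial\alpha_i\ge c$. For every $p\in[0,\infty)^N$,
\[
c\,\Delta(p,g)\le B-\rev(p)\le C\,\Delta(p,g).
\]
\end{propo}

The regret of a policy $\pi$ is $\E\sum_{t\le T}(B_t-\rev_t(p_t))$. For $1\le s\le k\le d$, let $R^\pi(s,k)$ be its supremum over all $(\cD,\theta_0,\gamma_0)$ that satisfy Assumption~\ref{ass} with $\|\gamma_0\|_0\le s$ and $\|\theta_0\|_0\le k$. We abbreviate $R^\pi(s)=R^\pi(s,s)$. The optimal regret for known sparsity is $R^*(s)=\inf_\pi R^\pi(s)$.

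\section{The Price--Fit--Audit Policy (PFA)}
The policy takes as input $T$ and a minimum experiment size $n$. It runs in episodes indexed by $\ell=2,4,8,\dots$. Each episode inherits a pricing rule $\bar p$ that maps feature matrices to $[0,P]^N$. Ordinary sales reveal the utilities
\[
u_i(X)=\alpha(x_i)-\beta(x_i)\bar p_i(X),
\]
so experiments are needed only to learn $\beta$.

\paragraph{Estimation.}
Consider the grid of vectors in $[-W,W]^d$ whose entries are multiples of $1/(dT)$. Give a grid vector $w$ the length $\len(w)=(1+\|w\|_0)\log(4Wd^2T)$, and give a pair the sum of its two lengths. Let $\alpha_\theta(x)$ be $\<x,\theta\>$ clipped to $[-W,W]$, and let $\beta_\gamma(x)$ be $\<x,\gamma\>$ clipped to $[L_0,W]$. A \emph{penalized fit} minimizes, over the grid, the sum of squared prediction errors plus $8N$ times the length.

The estimate $\hat u$ is the penalized fit among the functions $\alpha_\theta(x_i)-\beta_\gamma(x_i)\bar p_i(X)$, whose choice probabilities are used to predict $(\mathbb I\{i_t=i\})_{1\le i\le N}$. Both $u$ and $\hat u$ take values in $[-U,U]^N$, where $U=W(1+P)$.

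\paragraph{Experiments.}
An experiment of level $j\in\{0,1,2\}$ posts $\bar p(X)$ with the first price raised by $jA$, and records $y=\mathbb I\{i_t=1\}$. With $\sigma(z)=1/(1+e^{-z})$,
\[
\E[y\mid X]=f_j:=\sigma\big(v-jA\beta(x_1)\big),\qquad v=u_1-\log\Big(1+\sum_{i\ge2}e^{u_i}\Big).
\]
Define $\hat v$ from $\hat u$ in the same way. Both $|v|$ and $|\hat v|$ are at most $V=U+\log(1+Ne^U)$. The estimate $\hat\beta$ is the penalized fit of $\sigma(\hat v-A\beta_\gamma(x_1))$ to experiments of level one. We set $\hat f_j=\sigma(\hat v-jA\hat\beta(x_1))$.

The odds of $f_0,f_1,f_2$ form a geometric progression. Hence
\[
f_2=\Phi(f_0,f_1),\qquad \Phi(z_0,z_1)=\frac{z_1^2(1-z_0)}{z_1^2(1-z_0)+z_0(1-z_1)^2},
\]
and likewise $\hat f_2=\Phi(\hat f_0,\hat f_1)$. Since $\partial_1^2\Phi(z_0,0)=2(1-z_0)/z_0$, we can fix the constant $A\ge1$ so large that
\begin{equation}\label{eq:curv}
\partial_1^2\Phi\ge e^{-V}\quad\text{on}\quad[\sigma(-V),\sigma(V)]\times[0,\sigma(V-AL_0)].
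\end{equation}

\paragraph{Audits.}
An audit of size $m$ returns the median $\hat Z$ of $32\Lambda+1$ copies of the following statistic $Z$, each computed from fresh experiments.
\begin{itemize}
\item \emph{Curvature audit, if $m<d$.} Run $m$ experiments with independent uniform levels $j$. Let $Z$ be the average of $3w_j(y-\hat f_j)$, where $(w_0,w_1)=-\nabla\Phi(\hat f_0,\hat f_1)$ and $w_2=1$.
\item \emph{Projection audit, if $m\ge d$.} Let $\phi=(x_1,\hat\beta(x_1)/W)\in[-1,1]^{d+1}$. Let $S$ be $\lambda I$ plus the average of $\phi\phi^\top$ over the second exploitation batch of the episode, where $\lambda=32(d+1)\Lambda/\ell$. Let $z,z'$ be the averages of $(y-\hat f_1)\phi$ over two batches of $m$ experiments of level one. Set $Z=z^\top S^{-1}z'$.
\end{itemize}
The resolution of the audit is $\nu_m=\sqrt{\min\{d,m\}}/m$.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1: PFA$(n)$.} Start with $\bar p=0$. For $\ell=2,4,8,\dots$, until period $T$:
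\begin{enumerate}
\item \underline{Exploitation.} Post $\bar p(X_t)$ for two batches of $\ell$ periods. Compute $\hat u$ from the first.
\item \underline{Exploration.} For $m=n,2n,4n,\dots$, compute $\hat\beta$ from $m$ fresh experiments and run an audit of size $m$. Leave this loop when
\[
\hat Z\le C_*\nu_m+\Lambda m/\ell\qquad\text{or}\qquad m\ge\ell,
\]
where $C_*$ is the constant of Proposition~\ref{pro:audit}.
\item \underline{Update.} Let $\hat\alpha_i(X)$ be $\hat u_i(X)+\hat\beta(x_i)\bar p_i(X)$ clipped to $[-W,W]$. Replace $\bar p$ by the rule $X\mapsto g\big(\hat\alpha(X),(\hat\beta(x_i))_{i\le N}\big)$.
\end{enumerate}
\end{minipage}}
\end{center}

The fits search over subsets of features, so we make no claim of polynomial running time.

\section{Regret Analysis}
\begin{thm}[Regret upper bound]\label{thm:upper}
For every integer $1\le n\le T$, the policy $\pi=\mathrm{PFA}(n)$ satisfies
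\[
R^\pi(s,k)\le C\Lambda^2\,\Psi_n(s,k)\qquad\text{for all }1\le s\le k\le d.
\]
\end{thm}

The proof rests on two propositions, and all proofs are in the appendix. With expectations over fresh features, write
\[
\cE_u=\E\|\hat u(X)-u(X)\|^2,\qquad\cE_\beta=\E(\hat\beta(x)-\beta(x))^2.
\]
In both propositions, $\bar p$ is an arbitrary fixed rule, $\ell\le T$ and $m\le2T$.

\begin{propo}\label{pro:fit}
If $\|\gamma_0\|_0\le s\le k$ and $\|\theta_0\|_0\le k$, each of the bounds
\[
\cE_u\le Ck\Lambda/\ell,\qquad\cE_\beta\le C(\cE_u+s\Lambda/m)
\]
holds with probability at least $1-e^{-2\Lambda}$.
\end{propo}

\begin{propo}\label{pro:audit}
There is a constant $C_*$ such that, given $\hat u$ and $\hat\beta$, with probability at least $1-e^{-2\Lambda}$,
\[
c\,\cE_\beta-C(\cE_u+\nu_m+\Lambda m/\ell)\le\hat Z\le C_*(\cE_\beta+\cE_u+\nu_m).
\]
\end{propo}

Our main result shows that no policy improves on this family by more than logarithmic factors.

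\begin{thm}[Regret lower bound]\label{thm:lower}
Let $\pi$ be any policy and let $n=R^\pi(1)$. Then $c\sqrt T\le n\le CT$, and
\[
R^\pi(s,k)\ge\frac c\Lambda\,\Psi_n(s,k)\qquad\text{for all }1\le s\le k\le d.
\]
This holds even if the policy is told $\cD$ and only distributions with $\E[xx^\top]=I$ are allowed.
\end{thm}

\begin{coro}[Price of adaptation]\label{cor:price}
We have $R^*(s)=\widetilde\Theta(\min\{T,\sqrt{sT}\})$, and
\[
\inf_\pi\max_{1\le s\le d}\frac{R^\pi(s)}{R^*(s)}=\widetilde\Theta\big(\min\{d^{1/8},T^{1/14}\}\big).
\]
\end{coro}

\begin{coro}[Ordered features]\label{cor:order}
There is one policy that, for all $s\le k$, has regret at most $C\Lambda^3(\sqrt{sT}+k)$ whenever $\gamma_0$ is supported on the first $s$ coordinates and $\|\theta_0\|_0\le k$.
\end{coro}

\subsection{Proof Sketch for Theorem~\ref{thm:lower}}
The first ingredient does not involve adaptation. It extends the hypercube arguments of \cite{XW,ZJY} to our setting.

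\begin{propo}\label{pro:known}
Every policy satisfies $R^\pi(s,k)\ge c\min\{T,\sqrt{sT}+k\}$.
\end{propo}

The second is the main step. The \emph{null instance} has $\theta_0=\gamma_0=2e_1$ and $\cD$ uniform on $\{1\}\times\{\pm1\}^{d-1}$.

\begin{propo}\label{pro:trade}
There is a constant $c_0\in(0,1]$ with the following property. Suppose $\pi$ has regret at most $n$ on the null instance. Then for every integer $h$ with $1\le h\le c_0\sqrt{\min\{d,n\}}/\Lambda$,
\[
R^\pi(h+1)\ge cTh/n-Cn.
\]
\end{propo}

Low regret on the null instance limits the policy to $O(n)$ experiments away from the null optimal price. We perturb $h$ random coordinates by about $\pm n^{-1/2}$, in a way that leaves demand at that price unchanged. With $O(n)$ experiments, the seller changes the odds that a given coordinate is active only by a constant factor, in mean square. The posterior mean of the perturbation thus has expected squared norm $O(h^2/(dn))$.

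Selecting products aligned with this mean gains only a factor $\Lambda$. The KL divergence from the null is therefore $O(\Lambda h^2/d)$, plus $O(\Lambda^2h^2/n)$ from the curvature of demand. When both terms are small, the policy keeps posting nearly the null prices and loses order $h/n$ per period.

\appendix
\section{Proof of Main Theorems}
\subsection{Proof of Theorem~\ref{thm:upper}}
Only episodes with $\ell\le T$ begin within the horizon, and in them $m\le2T$. There are $O(\Lambda)$ such episodes, each with $O(\Lambda)$ possible values of $m$. Give every potential batch its own independent stream of features and customer randomness. All estimates and audits are then defined whether or not the policy reaches them.

Fix an episode and condition on its initial rule $\bar p$. Outside an event of probability $C\Lambda e^{-2\Lambda}$, Propositions~\ref{pro:fit} and~\ref{pro:audit} hold for all its values of $m$. The total loss never exceeds $PT\le Pe^\Lambda$, so the exceptional events of all episodes contribute at most $C$ to the regret. We now exclude them.

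\emph{Exploration.} The two propositions give
\[
\hat Z\le C_*\nu_m+C\Lambda(s/m+k/\ell).
\]
The loop therefore ends once $m\ge C(\sqrt{s\ell}+k)$, and its final value satisfies
\begin{equation}\label{eq:m}
n\le m\le C(n+\sqrt{sT}+k).
\end{equation}
Since $m$ doubles, the episode uses at most $C\Lambda m$ experiments. Each loses at most $P$.

\emph{Exploitation.} At the final value of $m$,
\[
\cE_\beta\le C(\cE_u+\nu_m+\Lambda m/\ell).
\]
This follows from Proposition~\ref{pro:audit} if the audit passed, and from $\cE_\beta\le W^2$ if $m\ge\ell$. Combining it with Proposition~\ref{pro:fit}, and using $m\ge n$ and $\nu_m\le\nu_n$, gives
\begin{equation}\label{eq:err}
\cE_u+\cE_\beta\le C\Lambda\Big(\frac{k+m}\ell+\frac{\min\{s,\sqrt d,\sqrt n\}}n\Big).
\end{equation}
We have $|\hat\alpha_i-\alpha(x_i)|\le|\hat u_i-u_i|+P|\hat\beta(x_i)-\beta(x_i)|$, and every $x_i$ has law $\cD$. By Proposition~\ref{pro:bench}, the updated rule has expected loss at most $C(\cE_u+\cE_\beta)$ per period. It is used for the $4\ell$ exploitation periods of the next episode.

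By \eqref{eq:m} and \eqref{eq:err}, the exploration of this episode and the exploitation of the next together cost at most
\[
C\Lambda\Big(n+k+\sqrt{sT}+\frac Tn\min\{s,\sqrt d,\sqrt n\}\Big).
\]
The first exploitation phase costs at most $4P$. Summing over episodes, and also using the trivial bound $PT$, proves the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Proposition~\ref{pro:known} gives $n\ge c\sqrt T$, and trivially $n\le PT$. Also $R^\pi(s,k)\ge R^\pi(s)\ge n$. By Proposition~\ref{pro:known}, it remains to prove
\begin{equation}\label{eq:goal}
R^\pi(s)\ge\frac{cT}{\Lambda n}\min\{s,\sqrt d,\sqrt n\}.
\end{equation}
Let $h=\lfloor\min\{s-1,\ c_0\sqrt{\min\{d,n\}}/\Lambda\}\rfloor$.

If $h=0$, the right side of \eqref{eq:goal} is at most a constant times $T/n\le C\sqrt T$. The claim then follows from $R^\pi(s)\ge n\ge c\sqrt T$.

If $h\ge1$, then $h\ge c\min\{s,\sqrt d,\sqrt n\}/\Lambda$. The null instance has sparsity one, so Proposition~\ref{pro:trade} applies. Together with $R^\pi(s)\ge n$, it gives $(1+C)R^\pi(s)\ge cTh/n$, which proves \eqref{eq:goal}.

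Each family of instances used for the two propositions has a single feature distribution, with $\E[xx^\top]=I$. This gives the last assertion.\qed

\subsection{Proof of Corollaries~\ref{cor:price} and~\ref{cor:order}}
The formula for $R^*(s)$ follows from Proposition~\ref{pro:known} and from Theorem~\ref{thm:upper} with $n=\min\{T,\lceil\sqrt{sT}\rceil\}$.

Changing $n$ by a constant factor changes $\Psi_n$ by a constant factor. By the two theorems, the price of adaptation is therefore, up to powers of $\Lambda$,
\[
\min_{\sqrt T\le n\le T}\ \max_{s\le\min\{d,T\}}\frac{\Psi_n(s,s)}{\sqrt{sT}}.
\]
Values $s>T$ are omitted because they contribute a bounded ratio. Write $n=a\sqrt T$ and $s_*=\sqrt{\min\{d,n\}}$. The displayed ratio is of order $a+\min\{s,s_*\}/(a\sqrt s)$. Its maximum over $s$ is of order
\[
a+\frac{\sqrt{s_*}}a=\min\big\{a+d^{1/4}a^{-1},\ a+T^{1/8}a^{-3/4}\big\}.
\]
This is at least $\min\{d^{1/8},T^{1/14}\}$, and choosing $a$ equal to that number attains it within a factor two. Corollary~\ref{cor:price} follows.

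For Corollary~\ref{cor:order}, run PFA with $n=\lceil\sqrt T\rceil$ and one change. For each $d'\in\{\min\{2^j,d\}:j\ge0\}$, run an audit that uses only the first $d'$ features, with $d'$ in place of $d$ in its definition and in $\nu_m$. Keep $\hat u$, $\hat\beta$ and $\Lambda$ unchanged. Leave the loop when all audits pass or $m\ge\ell$.

In Appendix~\ref{app:audit}, the upper bound on $\hat Z$ does not use linearity of $\beta$. It thus holds for every $d'$, and \eqref{eq:m} remains valid. The lower bound on $\hat Z$ holds whenever $d'\ge s$. Taking $s\le d'\le2s$ replaces the minimum in \eqref{eq:err} by $\sqrt{2s}$. There are $O(\Lambda)$ times as many audits, so the proof of Theorem~\ref{thm:upper} gives regret $C\Lambda^3(\sqrt{sT}+k)$.\qed

\section{Proof of Proposition~\ref{pro:bench}}
Let $r_i=e^{\alpha_i-1-\beta_iB}$. The derivative of $B-\sum_ir_i/\beta_i$ with respect to $B$ is $1+\sum_ir_i>0$. So the root $B$ is unique, positive and smooth on the compact convex set of parameters. It follows that $g$ is bounded and Lipschitz, that $c\le r_i\le C$, and that
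\[
\frac{\partial B}{\partial\alpha_i}=\frac{r_i/\beta_i}{1+\sum_jr_j}\ge c.
\]
Put $z_i=\beta_i(p_i-g_i)$. Then $e^{u_i}=r_ie^{-z_i}$ and $p_i-B=(1+z_i)/\beta_i$. Hence
\[
B-\rev(p)=q_0\Big(B-\sum_i(p_i-B)e^{u_i}\Big)=q_0\sum_i\frac{r_i}{\beta_i}\psi(z_i),\qquad\psi(z)=1-(1+z)e^{-z}.
\]
Nonnegative prices give $q_0\ge(1+Ne^W)^{-1}$ and $z_i\ge-WP$. Since $\psi(0)=0$ and $\psi'(z)=ze^{-z}$, the function $\psi$ is within constant factors of $\min\{1,z^2\}$ on $[-WP,\infty)$.\qed

\section{Proof of Proposition~\ref{pro:fit}}
We use Barron's complexity regularization argument \cite{Barron}. Consider $M$ i.i.d.\ samples whose response $Y$ has at most $N$ coordinates, all in $[0,1]$. Let $F$ be the regression function. Let $F_a$ be candidates with values in the same cube and $\sum_ae^{-\len(a)}\le1$. Set
\[
\xi_a=\|Y-F_a\|^2-\|Y-F\|^2,\qquad D_a=\E\|F_a-F\|^2.
\]
Then $|\xi_a|\le N$, $\E\xi_a=D_a$ and $\E\xi_a^2\le4ND_a$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives
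\[
\E e^{\pm\xi_a/(8N)}\le\exp\Big(\frac{\pm D_a+D_a/2}{8N}\Big).
\]
Fix a comparator $a^*$. By Markov's inequality and a union bound, with probability at least $1-2\delta$,
\[
\tfrac12MD_a\le\sum_t\xi_{a,t}+8N\big(\len(a)+\log\tfrac1\delta\big)\ \text{ for all }a,\qquad
\sum_t\xi_{a^*,t}\le\tfrac32MD_{a^*}+8N\log\tfrac1\delta.
\]
Taking $\delta=e^{-2\Lambda}/2$, the penalized minimizer $\hat a$ satisfies
\begin{equation}\label{eq:oracle}
D_{\hat a}\le3D_{a^*}+C(\len(a^*)+\Lambda)/M.
\end{equation}

At most $(2Wd^2T)^j$ grid vectors have $j$ nonzero entries, so our lengths meet the summability condition. As comparators, round $\theta_0$ and $\gamma_0$ toward zero. This does not enlarge their supports and changes each inner product by at most $1/T$.

On $[-U,U]^N$, the map from utilities to choice probabilities is Lipschitz, and so is its inverse $u_i=\log(q_i/q_0)$. Thus \eqref{eq:oracle} with $M=\ell$ proves the first bound.

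For the second, condition on $\hat u$ and note that $\E(\hat v-v)^2\le C\cE_u$. Now \eqref{eq:oracle} with $M=m$ gives $\E(\hat f_1-f_1)^2\le C(\cE_u+s\Lambda/m)$. All arguments of $\sigma$ are bounded, so $A|\hat\beta-\beta|\le|\hat v-v|+C|\hat f_1-f_1|$. The second bound follows.\qed

\section{Proof of Proposition~\ref{pro:audit}}\label{app:audit}
Let $\delta_j=f_j-\hat f_j$. By the mean value theorem,
\begin{equation}\label{eq:delta}
|\delta_0|\le|v-\hat v|,\qquad\delta_1=\varsigma\,\big[(v-\hat v)+A(\hat\beta-\beta)\big],\qquad\varsigma=\varsigma(X)\in[c,1/4].
\end{equation}
If each copy of $Z$ lies in a given interval with probability at least $3/4$, Hoeffding's inequality puts the median there with probability at least $1-e^{-4\Lambda}$. We find such an interval for each audit.

\paragraph{Curvature audit.}
Given $X$, the mean of a summand is
\[
\Phi(f_0,f_1)-\Phi(\hat f_0,\hat f_1)-\<\nabla\Phi(\hat f_0,\hat f_1),(\delta_0,\delta_1)\>.
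\]
Both points lie in the rectangle \eqref{eq:curv}, on which all second derivatives of $\Phi$ are bounded. By Taylor's theorem and Young's inequality, this mean lies between $c\delta_1^2-C\delta_0^2$ and $C(\delta_0^2+\delta_1^2)$. Hence, by \eqref{eq:delta},
\[
c\cE_\beta-C\cE_u\le\E Z\le C(\cE_\beta+\cE_u).
\]
The summands are independent and bounded. So $|Z-\E Z|\le C/\sqrt m=C\nu_m$ with probability at least $3/4$, as required.

\paragraph{Projection audit.}
Let $\Sigma=\E[\phi\phi^\top]$. We use the following case of the matrix Chernoff bound \cite[Theorem 1.1]{Tropp}. Suppose independent positive semidefinite matrices of order $d+1$ have norm at most $R$, and their means sum to $I$. Then their sum has all eigenvalues in $[1/2,2]$ except with probability $2(d+1)e^{-1/(8R)}$.

Apply this to the terms of $S$, multiplied on both sides by $(\Sigma+\lambda I)^{-1/2}$, after splitting $\lambda I$ into small deterministic pieces. We may take $R=(d+1)/(\ell\lambda)=1/(32\Lambda)$. Except with probability $2(d+1)e^{-4\Lambda}$,
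\[
\tfrac12(\Sigma+\lambda I)\preceq S\preceq2(\Sigma+\lambda I).
\]
Condition on such an $S$. With $\bar z=\E[\delta_1\phi]$, the mean of $Z$ is
\[
\zeta=\bar z^\top S^{-1}\bar z=\max_w\big\{2\E[\delta_1\<w,\phi\>]-w^\top Sw\big\}\ge0.
\]
Since $S\succeq\Sigma/2$, we have $\zeta\le2\E\delta_1^2\le C(\cE_\beta+\cE_u)$.

For a lower bound, let $w^*=(-\gamma_0,W)$, so that $\<w^*,\phi\>=\hat\beta-\beta$. By \eqref{eq:delta} and Young's inequality,
\[
\E[\delta_1\<w^*,\phi\>]\ge c\cE_\beta-C\cE_u,\qquad w^{*\top}Sw^*\le2\cE_\beta+4W^2\lambda.
\]
Taking $w$ to be a small constant multiple of $w^*$ gives $\zeta\ge c\cE_\beta-C(\cE_u+\lambda)$. Here $\lambda\le C\Lambda m/\ell$, because $d\le m$.

The covariance matrix $\Gamma$ of $S^{-1/2}z$ satisfies $\Gamma\preceq S^{-1/2}\Sigma S^{-1/2}/m\preceq2I/m$. By independence of $z$ and $z'$,
\[
\mathrm{Var}(Z)=\mathrm{tr}(\Gamma^2)+2\bar z^\top S^{-1/2}\Gamma S^{-1/2}\bar z\le\frac{4(d+1)}{m^2}+\frac{4\zeta}m.
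\]
Chebyshev's inequality gives $|Z-\zeta|\le\zeta/2+C\nu_m$ with probability at least $3/4$. This yields both bounds on $\hat Z$, with total failure probability at most $(2d+3)e^{-4\Lambda}\le e^{-2\Lambda}$.\qed

\section{Proof of Propositions~\ref{pro:known} and~\ref{pro:trade}}
\subsection{Instances with a common uninformative price}
Let $p^\circ$ be the common optimal price when $\alpha_i=\beta_i=2$ for all $i$. It increases with $N$, and equals $1$ for $N=1$, the case used in \cite{JNS}. All our feature vectors have first coordinate $1$. For a vector $b$, consider
\begin{equation}\label{eq:inst}
\theta_0=2e_1+p^\circ b,\qquad\gamma_0=2e_1+b.
\end{equation}
With $\eta_i=\<x_i,b\>$, the utilities are $u_i=2-2p_i-(p_i-p^\circ)\eta_i$.

We will have $\E[xx^\top]=I$ and $|\<x,b\>|\le\epsilon_0$ on the support, for a constant $\epsilon_0\le1/(4p^\circ)$. Then $\|b\|\le\epsilon_0$ and $\alpha,\beta\in[7/4,9/4]$, so Assumption~\ref{ass} holds.

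Write $p^*(\eta)$ for the optimal prices and $q(\eta)$ for the choice distribution at given prices $p$. Put $\kappa_i=\min\{1,(p_i-p^\circ)^2\}$ and $K=\sum_i\kappa_i=\Delta(p,p^\circ\one)$. In period $t$ we write $\kappa_{it}$ and $K_t$.

\begin{lemma}\label{lem:hard}
If $\epsilon_0$ is small enough, the following hold for all $p\in[0,\infty)^N$ and $\eta,\eta'\in[-\epsilon_0,\epsilon_0]^N$.
\begin{enumerate}
\item[(i)] $\|p^*(\eta)-p^\circ\one+\eta/4\|\le\|\eta\|_\infty/8$. In particular, $\|\eta\|^2/64\le\Delta(p^*(\eta),p^\circ\one)\le\|\eta\|^2$.
\item[(ii)] $\chi^2(q(\eta)\,\|\,q(\eta'))\le C\sum_i\kappa_i(\eta_i-\eta_i')^2$.
\item[(iii)] If $\eta$ is random, then $\chi^2(\E q(\eta)\,\|\,q(0))\le CK\big(\|\E\eta\|^2+\E\|\eta\|^4\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The revenue at $p^\circ\one$ is $B(0)$ for every $\eta$. By Proposition~\ref{pro:bench},
\[
0\le B(\eta)-B(0)\le C\|p^*(\eta)-p^\circ\one\|^2\le C\|\eta\|^2.
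\]
Thus $p_i^*(\eta)=(2+\eta_i)^{-1}+B(\eta)=p^\circ-\eta_i/4+O(\|\eta\|^2)$, which gives (i).

For an outcome $o\in\{0,\dots,N\}$ and products $i,j$, with Kronecker deltas,
\[
\frac{\partial q_o}{\partial u_i}=q_o(\delta_{oi}-q_i),\qquad
\frac{\partial^2q_o}{\partial u_i\partial u_j}=q_o\big[(\delta_{oi}-q_i)(\delta_{oj}-q_j)-q_i(\delta_{ij}-q_j)\big].
\]
Their absolute values are at most $\min\{q_o,q_i\}$ and $2\min\{q_o,q_i,q_j\}$. With $p_0=0$, we have $ce^{-9p_o/4}\le q_o\le Ce^{-7p_o/4}$ uniformly in $\eta$. For $r=\max\{p_o,p_i,p_j\}$, it follows that
\[
\frac{\min\{q_o(\eta),q_i(\eta),q_j(\eta)\}}{\sqrt{q_o(\eta')}}\le Ce^{-5r/8}.
\]
Also $|\partial u_i/\partial\eta_i|=|p_i-p^\circ|\le(p^\circ+r)\sqrt{\kappa_i}$, and similarly for $j$. The exponential absorbs the powers of $p^\circ+r$, so
\[
\Big|\frac{\partial q_o}{\partial\eta_i}(\eta)\Big|\le C\sqrt{\kappa_i\,q_o(\eta')},\qquad
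\Big|\frac{\partial^2q_o}{\partial\eta_i\partial\eta_j}(\eta)\Big|\le C\sqrt{\kappa_i\kappa_j\,q_o(\eta')}.
\]
The mean value theorem gives (ii). Taylor expansion at zero gives
\[
|\E q_o(\eta)-q_o(0)|\le C\sqrt{q_o(0)}\,\big(\sqrt K\,\|\E\eta\|+K\,\E\|\eta\|^2\big).
\]
Since $K\le N$, this proves (iii).
\end{proof}

Below, $\cF_t$ is generated by the policy's random seed and the observations through period $t$. We use the inequality $\KL\le\chi^2$ without comment.

\subsection{Proof of Proposition~\ref{pro:known}}
For a power of two $h\le d$, let $H$ be an $h\times h$ Hadamard matrix whose first column is $\one$. Give each product a uniform type $j\le h$. Its first $h$ features are row $j$ of $H$, and the rest are independent signs. Then $\E[xx^\top]=I$. For $\omega\in\{\pm1\}^h$, let $b_\omega$ be $H^\top\omega/h$ padded with zeros. A product of type $j$ has $\<x,b_\omega\>=\omega_j$. Write $\omega^j$ for $\omega$ with sign $j$ reversed.

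\emph{The term $\sqrt{sT}$.} Take the largest such $h\le\min\{s,T\}$. Use \eqref{eq:inst} with $b=\epsilon b_\omega$, where $\epsilon^2=c_1\sqrt{h/T}$ and $c_1\le\epsilon_0^2$ is a small constant. We show that $R^\pi(s)\ge cT\epsilon^2$, and may assume $R^\pi(s)\le T\epsilon^2$.

Proposition~\ref{pro:bench} and Lemma~\ref{lem:hard}(i) then give $\E_\omega\sum_tK_t\le CT\epsilon^2$. By the chain rule and Lemma~\ref{lem:hard}(ii),
\[
\frac1h\sum_{j=1}^h\KL(\prob_\omega\|\prob_{\omega^j})\le\frac{C\epsilon^2}h\,\E_\omega\sum_tK_t\le Cc_1^2.
\]
For small $c_1$, Pinsker's inequality makes the average of $\TV(\prob_\omega,\prob_{\omega^j})$ over $j$ at most $1/2$.

Condition on $X_t$, which is independent of $\cF_{t-1}$, and let $j$ be the type of its first product. By Lemma~\ref{lem:hard}(i), the optimal prices of that product under $\omega$ and $\omega^j$ differ by at least $\epsilon/4$. The two conditional expected losses in period $t$ therefore sum to at least $c\epsilon^2(1-\TV(\prob_\omega,\prob_{\omega^j}))$. Averaging over $X_t$ and $\omega$ and summing over $t$ gives $R^\pi(s)\ge cT\epsilon^2\ge c\min\{T,\sqrt{sT}\}$.

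\emph{The term $k$.} Take the largest $h\le\min\{k,T\}$, and let $\gamma_0=2e_1$ and $\theta_0=2e_1+b_\omega/4$. Since $\partial B/\partial\alpha_i\ge c$, reversing the sign of a type present in $X_t$ changes the optimal prices by at least $c$. For $t\le\lceil h/(2N)\rceil$, a given type $j$ has appeared before period $t$ with probability at most $1/2$. So $\prob_\omega$ and $\prob_{\omega^j}$ are within total variation $1/2$ on $\cF_{t-1}$. The same averaging gives $R^\pi(s,k)\ge ch$.\qed

\subsection{Proof of Proposition~\ref{pro:trade}}
Throughout, $\cD$ is the distribution of the null instance, and $\prob_b$ is the law of the history under \eqref{eq:inst}.

\paragraph{Step 1: a hard budget.}
Proposition~\ref{pro:bench} gives $\E_0\sum_tK_t\le Cn$. Let $\bar n=C_1n$, where $C_1\ge\epsilon_0^{-2}$ is a large constant. Modify $\pi$ as follows: as soon as its proposed prices would bring $\sum_tK_t$ above $\bar n$, post $p^\circ\one$ in that period and all later ones. Let $G$ be the event that this never happens.

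The two policies coincide on $G$, and Markov's inequality gives $\prob_0(G^c)\le1/32$. From now on all laws refer to the modified policy, so $\sum_tK_t\le\bar n$ always.

\paragraph{Step 2: the prior.}
The hypothesis implies $h\le d-1$. Choose $h$ disjoint blocks in $\{2,\dots,d\}$, each of size $D=\lfloor(d-1)/h\rfloor\ge d/(4h)$. Independently in each block, choose one coordinate uniformly and set that coordinate of $b$ to $\pm\tau$ with a uniform sign, where $\tau=\bar n^{-1/2}$. All other coordinates are zero. Then
\[
\|b\|_1=h\tau\le\epsilon_0,\qquad\|b\|^2=\rho:=h/\bar n,
\]
and both parameters in \eqref{eq:inst} are $(h+1)$-sparse. Let $\bar\prob$ be the mixture of the laws $\prob_b$. Unmarked expectations are over both $b$ and the history.

\paragraph{Step 3: the posterior mean stays small.}
If $b$ and $b'$ differ in only one block, then $|\<x,b-b'\>|\le2\tau$. Let $M_t$ be the likelihood ratio of $\prob_b$ to $\prob_{b'}$ on $\cF_t$. By Lemma~\ref{lem:hard}(ii),
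\[
\E_{b'}[M_t^2\mid\cF_{t-1},X_t]\le M_{t-1}^2e^{C\tau^2K_t}.
\]
So $M_t^2\exp(-C\tau^2\sum_{t'\le t}K_{t'})$ is a supermartingale under $\prob_{b'}$. Since $\tau^2\sum_tK_t\le1$,
\begin{equation}\label{eq:chi}
\chi^2(\prob_b\|\prob_{b'})\le C.
\end{equation}

Fix a block and condition on the values of $b$ outside it. Let $Q_{j,\pm}$ be the densities of the history under the $2D$ remaining possibilities, and let $Q$ be their average. The conditional posterior mean of $b_j$ is $\tau(Q_{j,+}-Q_{j,-})/(2DQ)$. Its second moment is
\[
\frac{\tau^2}{4D^2}\int\frac{(Q_{j,+}-Q_{j,-})^2}Q
\le\frac{\tau^2}{2D^2}\big[\chi^2(Q_{j,+}\|Q)+\chi^2(Q_{j,-}\|Q)\big]\le\frac{C\tau^2}{D^2},
\]
by \eqref{eq:chi} and convexity of $\chi^2$ in its second argument. By Jensen's inequality, removing the conditioning on the other blocks can only reduce this second moment.

Let $\mu_t=\E[b\mid\cF_t]$. Summing over the $hD$ coordinates and applying Doob's inequality gives
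\begin{equation}\label{eq:post}
\E\max_{t\le T}\|\mu_t\|^2\le4\E\|\mu_T\|^2\le\frac{Ch\tau^2}D\le\frac{Ch^2}{d\bar n}.
\end{equation}

\paragraph{Step 4: the perturbation is not detected.}
The matrix $X_t$ is independent of $(b,\cF_{t-1})$. Given $(\cF_{t-1},X_t)$, the vector $\eta_t=X_tb$ therefore has mean $X_t\mu_{t-1}$. The chain rule, Lemma~\ref{lem:hard}(iii) and the budget give
\begin{align*}
\KL(\bar\prob\|\prob_0)&\le C\,\E\sum_tK_t\big(\|X_t\mu_{t-1}\|^2+\|X_tb\|^4\big)\\
&\le C\bar n\Big(\E\max_{i,t}\<x_{it},\mu_{t-1}\>^2+\E\max_{i,t}\<x_{it},b\>^4\Big).
\end{align*}
For a fixed $w$ with $w_1=0$, Hoeffding's inequality gives $\prob(\<x,w\>^2>y\|w\|^2)\le2e^{-y/2}$. By a union bound and integration, the second expected maximum is at most $C\Lambda^2\rho^2$.

The same tail bound gives $\E(\<x,w\>^2-2\Lambda\|w\|^2)_+\le4\|w\|^2/T$. Apply this conditionally on $\cF_{t-1}$, with $w=\mu_{t-1}$, and sum over $i$ and $t$. We obtain
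\[
\E\max_{i,t}\<x_{it},\mu_{t-1}\>^2\le(2\Lambda+4N)\,\E\max_t\|\mu_t\|^2.
\]
Together with \eqref{eq:post}, these estimates yield
\[
\KL(\bar\prob\|\prob_0)\le C\Big(\frac{\Lambda h^2}d+\frac{\Lambda^2h^2}{\bar n}\Big)\le Cc_0^2.
\]
For small $c_0$, Pinsker's inequality gives $\TV(\bar\prob,\prob_0)\le1/32$. Hence $\bar\prob(G^c)\le1/16$.

\paragraph{Step 5: the perturbation is costly.}
By Lemma~\ref{lem:hard}(i),
\[
\Delta(p_t,p^*(\eta_t))\ge\tfrac12\Delta(p^*(\eta_t),p^\circ\one)-K_t\ge\eta_{1t}^2/128-K_t.
\]
We have $\E\eta_{1t}^2=\rho$ and $\E\eta_{1t}^4\le3\rho^2$. By the Cauchy--Schwarz inequality, $\E[\mathbb I_G\,\eta_{1t}^2]\ge\rho-\sqrt3\rho/4\ge\rho/2$.

Losses are nonnegative, and the original policy agrees with the modified one on $G$. By Proposition~\ref{pro:bench}, the regret of $\pi$ averaged over the prior is therefore at least
\[
c\,\E\Big[\mathbb I_G\sum_t\Delta(p_t,p^*(\eta_t))\Big]\ge c\Big(\frac{T\rho}{256}-\bar n\Big)\ge c\,\frac{Th}n-Cn.
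\]
This average is a lower bound on $R^\pi(h+1)$.\qed

\end{document}
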